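# On the Numbers of Files and Functions Needed for Asymptotically Optimal Cascaded Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing, each input file is mapped at $r$ of $K$ nodes and each output function is computed at $s$ nodes. For $r=s=d$, the hypercube design of Woolsey, Chen and Ji uses $(K/d)^d$ files and as many functions. We ask how many are necessary. Fix $r\ge2$ and $s\ge 1$, and consider balanced designs, in which all nodes have equal shares of the files and of the functions. As $K\to\infty$, the best communication load tends to $s/(r+s-1)$. We prove that the smallest numbers of files and functions with which this limit can be approached are $\Theta(K^{1+(r-1)/g})$ and $\Theta(K^{s/g})$, where $g=\gcd(r-1,s)$. The converse covers nonlinear and interactive shuffles. Thus the exponent of the hypercube is optimal for every $d\ge2$. Its coefficient is not optimal for large $d$: a new design reaches the same limit with $(K/d^{2-o(1)})^d$ files and functions. If functions are assigned in the same way as files, at least $(K/d^3)^d$ are needed for large $K$.

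## I. Introduction

Coded distributed computing, due to Li *et al.* [1], repeats Map computations so that the Shuffle phase of MapReduce can use coded multicasts. Each of $N$ files is mapped at $r$ of the $K$ nodes. In the cascaded setting, each of $Q$ output functions is computed at $s$ nodes, so that the outputs can feed another round. For fixed $r$ and $s$, the load of the scheme in [1] tends to

$$\theta=\frac{s}{r+s-1}$$

as $K\to\infty$, and no balanced design has a smaller limit. The scheme needs $\binom Kr$ files and $\binom Ks$ functions.

Woolsey, Chen and Ji [2] reduced these requirements by placing files and functions on a hypercube. For $r=s=d$, their design has $N=Q=(K/d)^d$ and its load also tends to $\theta$. They improved its shuffle for finite $K$ in [3]. The saving over [1] is exponential in $d$, but $N$ and $Q$ remain of order $K^d$. This leaves open whether the exponent $d$, or the coefficient $d^{-d}$, is the price of the optimal load.

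Later designs use fewer files in other regimes. Jiang and Qu [4] use placement delivery arrays, at a higher load. The schemes based on block designs in [5], [6] have very small $N$ and $Q$, with $r$ growing with $K$. Zhang *et al.* [7] approach $\theta$ with $N=O(K^{1+(r-1)/s})$ and $Q=K/s$ when $s$ divides $r-1$. The converses in [3], [7] bound the load of one given design. The lower bounds on $N$ that we know of, such as those in [8], concern $s=1$ and shuffles described by placement delivery arrays.

*Contributions:* For fixed $r\ge2$ and $s$, we determine the orders of $N$ and $Q$ that a balanced scheme needs to approach $\theta$. They are governed by $\gcd(r-1,s)$. Achievability is a simple extension of [7], and the main result is the converse, which places no algebraic restriction on the shuffle. Its key step is a separation theorem: if any shuffle comes close to the converse of [1], then coding separately within each set of $r+s$ nodes comes close as well. For $r=s=d$ and large $d$, we also give a design that uses $d^{(1-o(1))d}$ times fewer files and functions than the hypercube. We bound the best coefficient of $K^d$ but do not determine it.

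## II. Network Model and Problem Formulation

We use the model of [1], [2]. Fix $r\ge2$ and $s\ge1$, let $K\ge r+s$, and write

$$n=r+s,\qquad g=\gcd(r-1,s).$$

Node $k$ stores a set $\mathcal M_k$ of files and is assigned a set $\mathcal W_k$ of functions. A design is *balanced* if every file is stored at exactly $r$ nodes, every function is assigned to exactly $s$ nodes, and $|\mathcal M_k|=rN/K$ and $|\mathcal W_k|=sQ/K$ for all $k$. **All designs in this paper are balanced.** A design is *matched* if $r=s$, $N=Q$, and function $i$ is assigned to the nodes that store file $i$. A matched design, such as the hypercube, can be reused in consecutive rounds.

There is one intermediate value (IV) for each function and each file. The $QN$ IVs are independent and uniform on $T$ bits. A node knows all IVs of its files and must recover all IVs of its functions without error. A shuffle is a fixed schedule of fixed-length broadcasts. Each broadcast is an arbitrary function of the sender's IVs and the earlier broadcasts. The load $L$ is the number of transmitted bits divided by $QNT$.

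Our converses hold for every $T$, and our schemes use a suitably large $T$. A sequence of schemes with $K\to\infty$ is *asymptotically optimal* if $L\to\theta$.

Choose a function and a file independently and uniformly. Let $A$ be the set of nodes assigned the function, and $B$ the set of nodes storing the file. For a set $U$ of $n$ nodes and a set $D$ of nodes, define

$$m(U)=P(A\cup B=U),\qquad w(U,D)=P(A\cup B=U,\ D\subseteq A).$$

We call $U$ a *group* if $m(U)>0$, and write $\mathcal U$ for the family of groups. We extend $m$ additively to families. Balance gives

$$m(\mathcal U)=P(A\cap B=\emptyset)\ge1-rs/K. \tag{1}$$

Let $V_U$ be the collection of IVs with $A\cup B=U$, and let $P(\cdot\mid U)$ denote conditioning on this event. Each node of $U$ either knows or requests each IV of $V_U$. Nodes outside $U$ do neither. Define

$$\rho(U)=\min\Big\{\sum_{k\in U}t_k:\ t\ge0,\ \sum_{k\in U\setminus D}t_k\ge w(U,D)\ \text{ for all }\emptyset\ne D\subsetneq U\Big\}. \tag{2}$$

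The following fact is known from cooperative data exchange [9], [10]. A similar condition is used for shuffling in [11].

**Lemma 1.** The IVs in $V_U$ can be delivered with load $\rho(U)$.

*Proof.* Take a rational optimal $t$, and split each IV into $q$ packets so that every $qQNt_k$ is an integer. Node $k$ sends $qQNt_k$ linear combinations of the packets of $V_U$ that it knows.

Consider a nonempty set $Z$ of packets missing at a node $j\in U$. Let $D\ni j$ be the set of nodes of $U$ that know no packet of $Z$. Then $|Z|\le qQN\,w(U,D)$, which is at most the number of combinations sent by $U\setminus D$. By Hall's theorem, the decoding matrix of $j$ has a minor of full size that is a nonzero polynomial in the coefficients. Over a large field of characteristic two, these minors can be made nonzero for all $j$ at once. ∎

## III. Block Computing Approach (General $r$ and $s$)

In this approach, blocks of $g$ nodes act as single receivers. The case $g=s$ is essentially the design of [7].

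### A. An Example

Let $r=3$ and $s=4$, so that $g=2$ and $\theta=2/3$. Arrange the nodes on a cycle and call two adjacent nodes a block. A file is stored at one block and one further node. A function is assigned to two disjoint blocks. Thus $N,Q\le K^2$, compared with $\binom K3$ and $\binom K4$ in [1].

Take three disjoint blocks and a node $k$ outside them. Let $v_i$ be the IV whose file is given by $k$ and block $i$, and whose function is given by the other two blocks. Node $k$ sends $v_1\oplus v_2$ and $v_2\oplus v_3$. Each block knows one $v_i$ and recovers the other two, so two transmissions deliver three IVs.

### B. General Scheme and Achievable Load

A *block* is a set of $g$ consecutive nodes of $\mathbb Z_K$. There is one function for each collection of $s/g$ disjoint blocks. There is one file for each node $k$ and each collection of $(r-1)/g$ disjoint blocks avoiding $k$. Functions and files are placed at the nodes that define them. Rotational symmetry makes the design balanced.

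**Theorem 1.** For all $r\ge2$, $s\ge1$ and $K\ge r+s$, there is a balanced scheme with

$$N\le K^{1+(r-1)/g},\qquad Q\le K^{s/g},\qquad L\le\theta+rs/K.$$

*Proof.* The bounds on $N$ and $Q$ are immediate. An IV with $A\cap B=\emptyset$ determines a node $k$ and a collection of $(n-1)/g$ disjoint blocks. The IVs with the same node and collection correspond to all choices of $s/g$ of these blocks.

Node $k$ knows all of these IVs. Each node in a block lacks exactly a fraction $\theta$ of them and knows the rest. Node $k$ therefore delivers them by sending $\theta$ times as many parity symbols of a systematic MDS code. The remaining IVs are sent uncoded, and (1) gives the load. ∎

## IV. Extended Hypercube Approach ($r=s=d$)

Here $g=1$, so Theorem 1 gives no saving. The hypercube splits the nodes into $d$ sets and takes one node from each. We use fewer sets and take many nodes from one of them.

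### A. An Example

Let $d=4$ and split the nodes into two equal sets. Place a file and a function at every set of four nodes that has three nodes in one half and one in the other.

A group with four nodes in each half has $32$ IVs, and each of its nodes lacks $16$. Split each IV into $7$ packets and let each node send $16$ linear combinations. Each node then receives $112$ equations in its $112$ unknown packets, and the proof below shows that they can be made independent. The cost per IV is $4/7=\theta$. The saving in files over the hypercube appears only for larger $d$.

### B. General Scheme and Achievable Load

Split the nodes into $p$ sets $\mathcal K_1,\dots,\mathcal K_p$ of size $x$, and let $h=d-p+1$. Place one file and one function at every $d$-set that has $h$ nodes in some $\mathcal K_i$ and one node in each of the others.

**Theorem 2.** Let $1\le p<d$, $x\ge h$ and $K=px\ge 2d$. This design is balanced and matched, and it achieves

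$$N=Q=p\,x^{p-1}\binom xh\le\frac{K^d}{p^{d-1}h!},\qquad L\le\frac d{2d-1}.$$

*Proof.* The count is direct, and balance follows by symmetry. Write $v_{A,B}$ for the IV with node sets $A$ and $B$. If $A=B$, nothing is sent. If $A\ne B$ and the two sets meet, a common node sends $v_{A,B}\oplus v_{B,A}$, as in [3]. This costs $1/2\le\theta$ per IV.

For a group $U$, take $t_k=m(U)/(4d-2)$, so that $\sum_kt_k=\theta m(U)$. Since $A$ and $B$ are interchangeable, the constraints in (2) become

$$P(D\text{ meets both }A\text{ and }B\mid U)\ge\frac{|D|-1}{2d-1}. \tag{3}$$

Let $U_i=U\cap\mathcal K_i$ and $D_i=D\cap\mathcal K_i$, numbered so that $D_1$ contains a node $j$. Given $U$ and the sizes $|A\cap U_i|$, the sets $A\cap U_i$ are independent uniform subsets of those sizes. Each is nonempty and proper.

Condition also on which of $A$ and $B$ contains $j$. In each $U_i$, pick a random node from the side not containing $j$. This node is uniform on $U_1\setminus\{j\}$ for $i=1$, and uniform on $U_i$ otherwise. The probability in (3) is therefore at least

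$$\max\left\{\frac{|D_1|-1}{|U_1|-1},\frac{|D_2|}{|U_2|},\dots,\frac{|D_p|}{|U_p|}\right\}\ge\frac{|D|-1}{2d-1}.$$

Lemma 1 completes the proof. ∎

For large $d$, take $p=\lceil d/\ln d\rceil$. Then $\ln(p^{d-1}h!)=2d\ln d-O(d\ln\ln d)$, so

$$N=Q\le\big(K/d^{2-o(1)}\big)^d, \tag{4}$$

where $o(1)$ refers to $d\to\infty$ and does not depend on $K$.

## V. Performance Analysis and Discussion

### A. Optimality

A general shuffle may mix IVs from many groups, so a design could perform well even though its individual groups do not. The next theorem rules this out near the converse of [1].

**Theorem 3.** Every balanced scheme has $L\ge\theta m(\mathcal U)$. If $L\le\theta m(\mathcal U)+\varepsilon$ with $0<\varepsilon\le1$, then

$$\sum_{U\in\mathcal U}\rho(U)\le\theta m(\mathcal U)+C\varepsilon\ln(2/\varepsilon),$$

where $C$ depends only on $r+s$.

The first statement is the converse of [1]. In the second, it is essential that $C$ does not depend on $K$, $N$, $Q$ or $T$. Together with Lemma 1, the theorem shows that a sequence of designs admits asymptotically optimal shuffles if and only if $\sum_U\rho(U)\to\theta$. This criterion leads to the main result.

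**Theorem 4.** For all $r\ge2$ and $s\ge1$, there is $c=c(r,s)>0$ such that every balanced scheme with $L\le\theta+c$ has

$$N\ge cK^{1+(r-1)/g}\qquad\text{and}\qquad Q\ge cK^{s/g}.$$

For matched designs we also obtain an explicit coefficient.

**Theorem 5.** Fix $r=s=d\ge2$. Every asymptotically optimal sequence of balanced matched schemes satisfies

$$\liminf_{K\to\infty}N/K^d\ge d^{-(3d-2)}.$$

Theorems 3, 4 and 5 are proved in Appendices A, B and C.

### B. The Required Numbers of Files and Functions

Theorems 1 and 4 determine both exponents. One design attains both, and neither exponent can be lowered by increasing the other.

| $(r,s)$ | Limiting load | Order of $N$ | Order of $Q$ |
|---|---|---|---|
| $(r,1)$ | $1/r$ | $K^r$ | $K$ |
| $(d,d)$ | $d/(2d-1)$ | $K^d$ | $K^d$ |
| $(d+1,d)$ | $1/2$ | $K^2$ | $K$ |
| $(5,6)$ | $3/5$ | $K^3$ | $K^3$ |

Since $\gcd(d-1,d)=1$, the cascaded hypercube has the optimal exponents in every dimension $d\ge2$. So does the design of [7] when $s$ divides $r-1$. With $s=d$, storing each file $d+1$ times instead of $d$ times lowers the necessary order of $N$ from $K^d$ to $K^2$.

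Let $c_d$ be the infimum of $\liminf N/K^d$ over asymptotically optimal sequences of balanced matched schemes. The hypercube gives $c_d\le d^{-d}$. By (4) and Theorem 5,

$$d^{-(3d-2)}\le c_d\le d^{-(2-o(1))d}.$$

For $d=30$ and $p=10$, Theorem 2 uses over $24{,}000$ times fewer files than the hypercube. The gap between the two bounds on $c_d$ remains open.

Theorem 4 concerns loads close to $\theta$ for fixed $r$ and $s$. Its constant is not explicit, and it must be small when $r=s=d$ is large and even. Indeed, duplicating each node of a hypercube of dimension $d/2$ gives limiting load $d/(2d-2)$ with only $(K/d)^{d/2}$ files.

## Appendix A: Proof of Theorem 3

We first show that a nearly optimal shuffle remains nearly optimal on every family of groups. We then apply cut-set bounds to suitable families. Entropies of IVs and broadcasts are divided by $QNT$.

For $\mathcal F\subseteq\mathcal U$, let $V_{\mathcal F}=(V_U)_{U\in\mathcal F}$, and let $Z_{\mathcal F}$ consist of all other IVs. Let $X=(X_1,X_2,\dots)$ be the broadcasts. Define

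$$u(\mathcal F)=H(X\mid Z_{\mathcal F}),\qquad \delta(\mathcal F)=u(\mathcal F)-\theta m(\mathcal F).$$

The function $u$ is increasing. It equals $H(X,Z_{\mathcal F})-1+m(\mathcal F)$, so $u$ and $\delta$ are submodular.

Let $t_k(\mathcal F)$ be the sum of $H(X_i\mid X_1,\dots,X_{i-1},Z_{\mathcal F})$ over the broadcasts of node $k$. Then $\sum_kt_k(\mathcal F)=u(\mathcal F)$, and $t_k(\mathcal F)=0$ if $k$ lies in no member of $\mathcal F$. Let $Y_D$ be the IVs known to some node of $D$. The chain rule gives

$$H(X\mid Z_{\mathcal F},Y_D)\le\sum_{k\notin D}t_k(\mathcal F). \tag{5}$$

The next lemma follows the induction of [1] while keeping track of its slack. Let $\mathcal U[S]$ be the family of groups contained in $S$.

**Lemma 2.** We have $\delta\ge0$. If $S$ is a random set of nodes whose law is invariant under permutations, then $E\,\delta(\mathcal U[S])\le\delta(\mathcal U)\le L-\theta m(\mathcal U)$.

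*Proof.* Let $\mathcal F\subseteq\mathcal U[S]$ and $j\in S$. Let $\mathcal F_j$ consist of the members of $\mathcal F$ that avoid $j$. Node $j$ decodes its requests, and its known and requested IVs together with $Z_{\mathcal F}$ make up $Z_{\mathcal F_j}$. Hence (5) gives

$$u(\mathcal F)-t_j(\mathcal F)\ge H(X\mid Z_{\mathcal F},Y_{\{j\}})=\sum_{U\in\mathcal F}w(U,\{j\})+u(\mathcal F_j).$$

Summing over $j\in S$ gives $(|S|-1)u(\mathcal F)\ge s\,m(\mathcal F)+\sum_ju(\mathcal F_j)$. Since $\sum_jm(\mathcal F_j)=(|S|-n)m(\mathcal F)$ and $s=\theta(n-1)$, this is

$$(|S|-1)\,\delta(\mathcal F)\ge\sum_{j\in S}\delta(\mathcal F_j). \tag{6}$$

If $|S|<n$, then $\mathcal F=\emptyset$ and $\delta(\mathcal F)=0$. Induction on $|S|$ now gives $\delta\ge0$.

Let $\delta_k$ be the average of $\delta(\mathcal U[S])$ over all $S$ of size $k$. By (6), $(k-1)\delta_k\ge k\delta_{k-1}$. Thus $\delta_k\le\delta_K=\delta(\mathcal U)$ for every $k$. Finally, $u(\mathcal U)\le L$. ∎

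To pass from random induced families to all families, we need an information inequality. Let $(V_e)_{e\in\mathcal E}$ be any finite family of finite random variables, and put

$$\kappa(\mathcal A)=I(V_{\mathcal A};V_{\mathcal E\setminus\mathcal A}).$$

This function is nonnegative, submodular and invariant under complementation. For a partition $\Pi$ of $\mathcal E$, let $\Delta(\Pi)$ be the maximum of $\kappa$ over unions of parts. If $\mathcal B$ is a uniformly random union of parts, then

$$\Delta(\Pi)\le2E\,\kappa(\mathcal B). \tag{7}$$

This is the random-set bound of [12]. To check it, fix a union of parts $\mathcal A$. The set $\mathcal B'=\mathcal A\triangle\mathcal B$ is also uniform, and

$$\kappa(\mathcal A)\le\kappa(\mathcal B\setminus\mathcal B')+\kappa(\mathcal B'\setminus\mathcal B)\le\kappa(\mathcal B)+\kappa(\mathcal B').$$

**Lemma 3.** The common refinement of two partitions satisfies

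$$\Delta(\Pi\wedge\Pi')\le8\Delta(\Pi)+4\Delta(\Pi').$$

This inequality and (7) also hold when all entropies are conditioned on a further random variable.

*Proof.* Extra conditioning changes none of the steps. Let $\mathcal G$ be a uniformly random union of parts of $\Pi$, and let $\mathcal G'=\mathcal E\setminus\mathcal G$. Below, $P$ ranges over parts of $\Pi$. For $\mathcal A\subseteq\mathcal G$, define

$$\tau(\mathcal A)=\sum_{P\subseteq\mathcal G}H(V_{\mathcal A\cap P}\mid V_{\mathcal G'})-H(V_{\mathcal A}\mid V_{\mathcal G'}).$$

The chain rule writes $\tau(\mathcal A)$ as a sum of mutual informations that increase with $\mathcal A$. Thus $0\le\tau(\mathcal A)\le\tau(\mathcal G)$.

Each part joins $\mathcal G$ or $\mathcal G'$ independently with probability $1/2$. Therefore

$$E\sum_{P\subseteq\mathcal G}H(V_P\mid V_{\mathcal G'})=E\sum_{P\subseteq\mathcal G'}H(V_P\mid V_{\mathcal G'\setminus P})\le E\,H(V_{\mathcal G'})=E\,H(V_{\mathcal G}).$$

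It follows that

$$E\,\tau(\mathcal G)\le E\,\kappa(\mathcal G)\le\Delta(\Pi). \tag{8}$$

For fixed $\mathcal G$ and any $\mathcal A\subseteq\mathcal E$, define

$$\kappa_1(\mathcal A)=I(V_{\mathcal A\cap\mathcal G};V_{\mathcal G\setminus\mathcal A}\mid V_{\mathcal G'}),\qquad \kappa_2(\mathcal A)=\sum_{P\subseteq\mathcal G}I(V_{\mathcal A\cap P};V_{P\setminus\mathcal A}\mid V_{\mathcal G'}).$$

The chain rule gives $\kappa_1(\mathcal A)\le\kappa(\mathcal A)$ and $\kappa(\mathcal A\cap\mathcal G)\le\kappa(\mathcal G)+\kappa_1(\mathcal A)$. Also,

$$|\kappa_2(\mathcal A)-\kappa_1(\mathcal A)|=|\tau(\mathcal A\cap\mathcal G)+\tau(\mathcal G\setminus\mathcal A)-\tau(\mathcal G)|\le\tau(\mathcal G).$$

Now let $\mathcal A$ be a union of parts of $\Pi\wedge\Pi'$, and let $\mathcal B$ be a uniformly random union of parts of $\Pi'$. Applying (7) inside each $P$ gives

$$\kappa_2(\mathcal A)\le2E_{\mathcal B}\,\kappa_2(\mathcal B)\le2\Delta(\Pi')+2\tau(\mathcal G).$$

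Hence $\kappa(\mathcal A\cap\mathcal G)\le\Delta(\Pi)+2\Delta(\Pi')+3\tau(\mathcal G)$. By (8), its expectation is at most $4\Delta(\Pi)+2\Delta(\Pi')$. The same holds for $\mathcal G'$, and $\kappa(\mathcal A)\le\kappa(\mathcal A\cap\mathcal G)+\kappa(\mathcal A\cap\mathcal G')$. ∎

From now on, assume $L\le\theta m(\mathcal U)+\varepsilon$. The constants $C_1$ and $C_2$ depend only on $n$.

**Lemma 4.** Every $\mathcal F\subseteq\mathcal U$ satisfies $\delta(\mathcal F)\le C_2\,\varepsilon\ln(2/\varepsilon)$.

*Proof.* Put $f(\mathcal A)=\delta(\mathcal U\setminus\mathcal A)$. This function is nonnegative and submodular, so it is subadditive under both unions and intersections. By Lemma 2, $f(\emptyset)\le\varepsilon$. The same lemma shows that the family of groups meeting a permutation-invariant random set of nodes has expected $f$-value at most $\varepsilon$.

Color the nodes independently and uniformly with $n$ colors. Let $\mathcal E$ be the family of groups that meet every color class. It is an intersection of $n$ families of the kind just described, so $Ef(\mathcal E)\le n\varepsilon$. For $\mathcal A\subseteq\mathcal E$, independence of the IVs gives

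$$\kappa(\mathcal A):=I(V_{\mathcal A};V_{\mathcal E\setminus\mathcal A}\mid X,Z_{\mathcal U})=f(\mathcal A)+f(\mathcal E\setminus\mathcal A)-f(\emptyset)-f(\mathcal E). \tag{9}$$

Let $\Pi_i$ partition the members of $\mathcal E$ according to their node of color $i$. Keep each node of color $i$ with probability $1/2$. The groups that meet the kept set and all other color classes form a uniformly random union $\mathcal B$ of parts of $\Pi_i$. Both $\mathcal B$ and $\mathcal E\setminus\mathcal B$ are again intersections of $n$ families of the above kind. By (7) and (9), $E\,\Delta(\Pi_i)\le4n\varepsilon$.

The common refinement of $\Pi_1,\dots,\Pi_n$ consists of singletons. Repeated use of Lemma 3 gives

$$E\max_{\mathcal A\subseteq\mathcal E}\kappa(\mathcal A)\le4n^28^n\varepsilon.$$

By (9) and $f\ge0$, every fixed $\mathcal A\subseteq\mathcal U$ therefore satisfies $Ef(\mathcal A\cap\mathcal E)\le C_1\varepsilon$.

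Take $\mathcal A=\mathcal U\setminus\mathcal F$. Use $\ell$ independent colorings, with families $\mathcal E_1,\dots,\mathcal E_\ell$, and put $\mathcal A'=\bigcup_i(\mathcal A\cap\mathcal E_i)$. Since $u$ is increasing,

$$\delta(\mathcal F)\le f(\mathcal A')+\theta m(\mathcal A\setminus\mathcal A').$$

Taking expectations gives $\delta(\mathcal F)\le\ell C_1\varepsilon+(1-n!/n^n)^\ell$. Choose $\ell=\lceil(n^n/n!)\ln(2/\varepsilon)\rceil$. ∎

*Proof of Theorem 3.* The first statement follows from Lemma 2. For the second, identify each group with $[n]=\{1,\dots,n\}$ by listing its nodes in increasing order. The dual of (2) maximizes $\sum_Dy_Dw(U,D)$ over

$$y\ge0,\qquad\sum_{D\not\ni i}y_D\le1\quad(i\in[n]),$$

where $\emptyset\ne D\subsetneq[n]$. This polytope depends only on $n$. Choose an optimal vertex $y(U)$ for each group.

Color the nodes randomly as before. For a vertex $y$, let $\mathcal F_y$ consist of the groups with $y(U)=y$ whose $i$th node has color $i$ for every $i$. Let $\bar t_i$ be the sum of $t_k(\mathcal F_y)$ over the nodes of color $i$.

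Consider the nodes whose colors lie in $D$. None of them knows any IV counted by $\sum_{U\in\mathcal F_y}w(U,D)$, and together they decode all of these IVs. By (5),

$$\sum_{U\in\mathcal F_y}w(U,D)\le\sum_{i\notin D}\bar t_i.$$

Multiplying by $y_D$ and summing gives $\sum_{U\in\mathcal F_y}\rho(U)\le u(\mathcal F_y)$. Lemma 4 then yields

$$\sum_{U\in\mathcal F_y}\big(\rho(U)-\theta m(U)\big)\le C_2\,\varepsilon\ln(2/\varepsilon).$$

Sum over the vertices $y$ and average over colorings. Each group is counted with probability $n^{-n}$, which proves the theorem. ∎

## Appendix B: Proof of Theorem 4

### A. Two Constraints on a Group

Write $\rho(U)=(\theta+\xi(U))m(U)$. Summing the singleton constraints in (2) gives $\xi(U)\ge0$. For distinct $j,k\in U$, we have

$$P(j\in A\mid U)\le\theta+\xi(U), \tag{10}$$

$$P(j,k\in B\mid U)\le1-\theta+(n-2)\xi(U). \tag{11}$$

Inequality (10) follows from the constraint for $D=\{j\}$. For (11), add the constraints for $\{j,k\}$ and the other $n-2$ singletons. This gives

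$$(n-2)(\theta+\xi(U))\ge s-1+P(j,k\in B\mid U),$$

which is (11) because $(n-1)\theta=s$.

If $K\to\infty$ and $\limsup L\le\theta$, then (1) and Theorem 3 give

$$\sum_Um(U)\xi(U)\to0. \tag{12}$$

The idea is that a small $N$ or $Q$ forces some nodes to occur together. By (10) and (11), such nodes must lie in $A$ with conditional probability close to $\theta$. This imposes a divisibility condition.

### B. Tied Sets

Put $r'=(r-1)/g$ and $s'=s/g$. If the theorem is false, there is a sequence of schemes with $\limsup L\le\theta$ and

$$\sigma:=\min\{N/K^{1+r'},\,Q/K^{s'}\}\to0.$$

Then $K\to\infty$, so (12) holds. Let $\omega=\sigma^{-1/(2n)}$, which tends to infinity. We may assume $\omega\ge1$.

For a set $J$ of nodes, let $\nu(J)=P(J\subseteq A)+P(J\subseteq B)$. Then $\sum_J\nu(J)=2^r+2^s$, and balance gives $\nu(J)\le n/K$ for $J\ne\emptyset$. Call $J$ *tied* if $|J|\ge2$ and

$$\nu(J)>\omega\sum_{\emptyset\ne I\subsetneq J}\nu(I)\nu(J\setminus I).$$

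The *components* of $J$ are the connected components of the hypergraph on $J$ whose edges are the tied subsets of $J$. Let $\lambda(J)$ be their number. We claim that

$$\nu(J)\le(2^n\omega)^{|J|-1}(n/K)^{\lambda(J)}\qquad\text{for }1\le|J|\le n. \tag{13}$$

This is immediate if $\lambda(J)=1$. Otherwise $J$ is not tied, so $\nu(J)\le\omega\sum_I\nu(I)\nu(J\setminus I)$. The sum has fewer than $2^n$ terms, and $\lambda(I)+\lambda(J\setminus I)\ge\lambda(J)$ in each. Induction on $|J|$ proves (13).

Call $(A,B)$ *clean* if $A\cap B=\emptyset$ and no tied subset of $A\cup B$ meets both $A$ and $B$. Since $A$ and $B$ are independent,

$$P(\text{not clean})\le\frac{rs}K+\sum_{J\text{ tied}}\ \sum_{\emptyset\ne I\subsetneq J}\nu(I)\nu(J\setminus I)\le\frac{rs}K+\frac{2^r+2^s}{\omega}\to0.$$

For a clean pair, the components of $A\cup B$ are those of $A$ together with those of $B$.

### C. The Divisibility Argument

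The *profile* of a set is the vector whose $i$th entry counts its components of size $i$. There are finitely many possible profiles of $A$ and $B$, so we may pass to a subsequence along which their laws converge. Among profiles with positive limiting probability, let $\alpha$ be the lexicographically largest for $A$, and $\beta$ the lexicographically largest for $B$.

Call $(A,B)$ *good* if it is clean and both of its profiles have positive limiting probability. Then $P(\text{good})\to1$. By independence, the total $m$-weight of the groups with profile $\alpha+\beta$ is bounded away from zero. By (12), we can therefore choose in each scheme a group $U$ of this profile such that

$$\xi(U)\to0,\qquad P(\text{good}\mid U)\to1.$$

By maximality of $\alpha$ and $\beta$, every good pair with union $U$ has profiles exactly $\alpha$ and $\beta$.

Let $J$ be a component of $U$ with at least two nodes. In a good pair, $J$ lies wholly in $A$ or wholly in $B$. By (10) and (11), these two events have conditional probabilities at most $\theta+o(1)$ and $1-\theta+o(1)$. Hence $P(J\subseteq A\mid U)\to\theta$.

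Summing over the components of size $i\ge2$ gives $\alpha_i=\theta(\alpha_i+\beta_i)$, that is,

$$r'\alpha_i=s'\beta_i.$$

Since $r'$ and $s'$ are coprime, there are integers $\gamma_i\ge0$ with $\alpha_i=s'\gamma_i$ and $\beta_i=r'\gamma_i$ for $i\ge2$. Put $\gamma_1=g-\sum_{i\ge2}i\gamma_i$. The identities $\sum_ii\alpha_i=s$ and $\sum_ii\beta_i=r$ give

$$\alpha_1=s'\gamma_1,\qquad\beta_1=1+r'\gamma_1.$$

In particular, $\gamma_1\ge0$. As $\sum_{i\ge1}i\gamma_i=g$, we have $\sum_{i\ge1}\gamma_i\ge1$. A good pair with union $U$ therefore has $\lambda(A)\ge s'$ and $\lambda(B)\ge1+r'$.

For this pair, $\nu(A)\ge1/Q$ and $\nu(B)\ge1/N$. Now (13) gives

$$\sigma\ge(2^nn\omega)^{-n}=(2^nn)^{-n}\sigma^{1/2},$$

which contradicts $\sigma\to0$. ∎

## Appendix C: Proof of Theorem 5

In a matched design, $A$ and $B$ have the same law. Put $\mu(J)=P(J\subseteq B)$, so that $\sum_J\mu(J)=2^d$. For $1\le i\le d$ and $|J|=i$, define

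$$b_i=(i-1)!\,(2d-2)^{i-1}(d/K)^i,\qquad e(J)=\max\{\mu(J)-b_i,\,0\}.$$

We show by induction on $i$ that $\sum_{|J|=i}e(J)\to0$. For $i=1$, the sum is zero by balance.

Let $|J|=i\ge2$ and fix distinct $j,k\in J$. For a group $U\supseteq J$, symmetry gives

$$P(j,k\in B\mid U)+P(j\in B,\,k\in A\mid U)=\tfrac12.$$

Together with (11), this implies

$$P(j,k\in B\mid U)\le(2d-2)\,P(j\in B,\,k\in A\mid U)+4d^2\xi(U).$$

Multiply by $m(U)$, sum over $U\supseteq J$, and use the independence of $A$ and $B$. We obtain

$$\mu(J)\le(2d-2)\sum_{I:\ j\in I\subseteq J\setminus\{k\}}\mu(I)\mu(J\setminus I)+\eta(J), \tag{14}$$

where

$$\eta(J)=P(J\subseteq B,\ A\cap B\ne\emptyset)+4d^2\sum_{U\supseteq J}m(U)\xi(U).$$

By (1) and (12), $\sum_J\eta(J)\to0$.

Write $I'=J\setminus I$. Each product in (14) satisfies

$$\mu(I)\mu(I')\le b_{|I|}b_{|I'|}+e(I)\mu(I')+\mu(I)e(I').$$

By the induction hypothesis, the last two terms sum to $o(1)$ over all $J$ and $I$. For each $J$, the first terms contribute

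$$(2d-2)\sum_{\ell=1}^{i-1}\binom{i-2}{\ell-1}b_\ell b_{i-\ell}=b_i.$$

This completes the induction.

At most $N$ sets of size $d$ have $\mu(J)>0$. Hence $1=\sum_{|J|=d}\mu(J)\le Nb_d+o(1)$. The arithmetic–geometric mean inequality gives $(d-1)!\le(d/2)^{d-1}$, so $b_d\le d^{3d-2}/K^d$. ∎

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018. arXiv:1604.07086.

[2] N. Woolsey, R.-R. Chen, and M. Ji, "A new combinatorial design of coded distributed computing," arXiv:1802.03870.

[3] N. Woolsey, R.-R. Chen, and M. Ji, "A combinatorial design for cascaded coded distributed computing on general networks," arXiv:2008.00581.

[4] J. Jiang and L. Qu, "Cascaded coded distributed computing schemes based on placement delivery arrays," arXiv:2001.04194.

[5] M. Cheng, Y. Wu, X. Li, and D. Wu, "Asymptotically optimal coded distributed computing via combinatorial designs," arXiv:2302.05826.

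[6] Y. Cheng, G. Luo, X. Cao, M. F. Ezerman, and S. Ling, "Sharper asymptotically optimal CDC schemes via combinatorial designs," arXiv:2307.04209.

[7] M. Zhang, Y. Wu, M. Cheng, and D. Wu, "Order optimal cascaded coded distributed computing with low complexity and improved flexibility," arXiv:2307.14927.

[8] Q. Yan, M. Wigger, S. Yang, and X. Tang, "A fundamental storage-communication tradeoff for distributed computing with straggling nodes," arXiv:1901.07793.

[9] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[10] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, 2014.

[11] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[12] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.
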